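# Online Demand Response in Edge Clouds: A Sharp ln N Threshold for a Constant Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—In edge demand response, an operator switches $N$ cloudlets on and off and places workloads online, to maximize value minus operating and switching costs. Chen, Jiao, Liu, and Wang state the competitive ratio $\frac{\kappa}{(\kappa-1)\epsilon}(\frac{\sigma}{\sigma-1})^2$ for their mechanism EdgeDR, where $\epsilon$ compares the worst and the best welfare in a slot. They leave the best possible ratio open. We give a randomized polynomial-time mechanism whose guarantee involves neither $\epsilon$ nor $\sigma$. It depends on the *margin* of the offline optimum, which is its value divided by its cost. This cost includes an energy surcharge that decays exponentially in the number of cloudlets that the power cap can supply. For fixed $\zeta>0$ and large $N$, margin $(1+\zeta)\ln N$ yields a constant ratio, whereas at margin $\ln N$ no online algorithm has a finite ratio. For margins much larger than $\ln N$ the ratio approaches $e/(e-1)$, which is optimal in polynomial time unless NP = RP. The mechanism is truthful in expectation for single-slot bidders. It may leave workloads unserved, as the EdgeDR formulation permits. Given a known $\epsilon>0$, bounded slot values, and a default placement, a hybrid nearly retains these ratios and nearly attains $1/\epsilon$, up to additive constants. As $N$ grows, $1/\epsilon$ is the best ratio in terms of $\epsilon$ alone.

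**Index Terms**—Edge demand response, switching cost, online mechanism, competitive ratio, lower bounds

## 1 Introduction

A network of cloudlets can cut its power draw by moving workloads, compressing them, and shutting down whole sites. Tenants know privately what the first two actions cost them. The third exposes the operator to a start-up cost when demand returns. Chen *et al.* [1] formulate the resulting long-term welfare maximization problem. Their main result [1, Theorem 4] is the competitive ratio

$$\frac{\kappa}{(\kappa-1)\,\epsilon}\Big(\frac{\sigma}{\sigma-1}\Big)^2 .$$

Here $\kappa>1$ controls how long switching is postponed, $\sigma/(\sigma-1)$ is an instance-dependent one-round approximation ratio, and $\epsilon$ is the least ratio of worst to best welfare within a slot.

This bound has three limitations. First, it is governed by the worst decision available, so one unprofitable configuration in one slot makes it vacuous. Second, it does not improve when the optimum rarely switches. Third, it comes with no lower bound for general algorithms. Competitive algorithms for cost minimization [7]–[9] and for submodular chasing [10] do not fill these gaps, because a multiplicative bound on cost gives no multiplicative bound on value minus cost.

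Our design rests on two observations. The first is that a cloudlet can pay for its own start-ups. If its activation probability grows geometrically with its accumulated dual profit, then its expected switching cost is a small fraction of the value it collects. The second is that the initial step of this growth, which nothing pays for, can be delayed until the cloudlet alone would have repaid two start-ups. Each such step then certifies welfare for the offline optimum. The total waste is therefore a small fraction of the optimum itself, however long the horizon. Our contributions are as follows.

We design an online mechanism with a guarantee against every offline schedule on every instance (Theorem 4). It runs in polynomial time for fixed parameters, is individually rational, and is truthful in expectation for bidders who take part in one slot (Theorems 1 and 3).

We locate the margin at which a constant ratio becomes possible. The margin is the value-to-cost ratio of the optimum, with the energy surcharge defined in Sec. 2. Margin $(1+\zeta)\ln N$ gives ratio $O(\zeta^{-3})$ for large $N$, and margin $\zeta^{-2}\ln(3N/\zeta)$ gives $e/(e-1)+O(\zeta)$ (Corollary 1). No finite ratio is possible at margin $\ln N$, or at any margin below $N$ for deterministic algorithms (Theorem 6). The constant $e/(e-1)$ is optimal in polynomial time unless NP = RP (Theorem 8).

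We determine the best dependence on $\epsilon$. Given a known $\epsilon$, bounded slot values, and a default placement, a hybrid keeps the guarantee above up to a factor $1-\delta$ and has ratio $1/((1-\delta)\epsilon)$, both with additive constants (Theorem 5). No online algorithm beats $(1-o(1))/\epsilon$ as $N\to\infty$, whether or not all workloads must be served (Theorem 7).

## 2 Model and Problem Formulation

**System Settings.** Cloudlet $k\in\{1,\dots,N\}$ has capacity $R_k$, start-up cost $\alpha_k>0$, idle power $\gamma_k\ge0$, and power $\beta_k\ge0$ per unit of load. An active cloudlet costs $\varsigma\ge0$ per slot. In slot $t\in\{1,\dots,T\}$, energy above the cap $P_t\ge0$ costs $p\ge0$ per unit. All cloudlets are initially off. We write $A=\sum_k\alpha_k$ and $\hat e=\max_k(\gamma_k+\beta_kR_k)$, and assume $\hat e>0$.

Each slot brings a set of workloads. An *option* $o$ of a workload specifies a cloudlet and a resource level. It has a size $\lambda_o>0$ and a value $v_o$, equal to the tenant's valuation minus its delay and throughput penalties. An option outside the tenant's tolerance has value $-\infty$.

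A *bundle* $B$ for cloudlet $k$ is a set of options at $k$, from distinct workloads, with total size $\lambda(B)\le R_k$. It has value $v(B)=\sum_{o\in B}v_o$ and draws energy $e_k(B)=\gamma_k+\beta_k\lambda(B)$. A *slot solution* selects the active cloudlets and a bundle for each, using every workload at most once.

**Auction Design.** Each workload of each slot is a separate bidder. Sizes are public and values are private. The mechanism decides slot $t$ after seeing its bids and cap, and the input does not depend on the mechanism's coins. The mechanism is *truthful in expectation* if honest reporting maximizes expected value minus payment for all fixed bids of the others. It is *individually rational* if an honest bidder never has negative utility. We do not treat tenants who coordinate several bids or condition on earlier random outcomes.

**Problem Formulation.** A *schedule* $S$ consists of one slot solution per slot. Let $u_k(t)\in\{0,1\}$ be its activation status, $E_t(S)$ its energy, and $V(S)$ its total value. The goal is

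$$\max_S\ W(S)=V(S)-O(S)-C(S), \tag{1}$$

$$O(S)=\sum_t\Big(\varsigma\sum_ku_k(t)+p\,(E_t(S)-P_t)^+\Big),\qquad C(S)=\sum_k\alpha_k\,\mathrm{up}(u_k),$$

where $\mathrm{up}(f)=\sum_{t=1}^T(f(t)-f(t-1))^+$. This is problem (1) of [1] with the degradation and generation variables eliminated. Constraint (1e) there likewise lets a workload go unserved. We denote the optimum by $\mathrm{OPT}\ge0$.

**Performance Measures.** An algorithm is $c$-*competitive* on a class of instances if $\mathbb E[W]\ge\mathrm{OPT}/c-b$. The constant $b$ may depend on the system parameters and the class, but not on $T$. The ratio is *strict* if $b=0$.

Let $M_t$ be the largest non-switching welfare (value minus operating cost) of a solution for slot $t$. An instance is $\epsilon$-*balanced* if, in each slot, some solution serves all workloads within tolerance, and every such solution has non-switching welfare at least $\epsilon M_t$. This is how we read the parameter $\epsilon$ of [1], since a minimum that included the empty solution would never be positive.

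Our mechanism has an activation rate $\theta\in(0,1)$. Put $\nu_t=0$ if $P_t\ge N\hat e$, and otherwise

$$\nu_t=\min\Big\{1,\ \theta^{-1}\big(1-\tfrac12(1-\theta)^2\big)^{\lfloor P_t/\hat e\rfloor}\Big\}. \tag{2}$$

The *surcharged* operating cost is $\hat O(S)=O(S)+p\sum_t\nu_tE_t(S)$. An instance has *margin at least* $m$ (at rate $\theta$) if some optimal schedule $S^*$ satisfies

$$V(S^*)\ge m\,\big(\hat O(S^*)+C(S^*)\big).$$

Welfare itself is always measured by (1), without the surcharge.

**Algorithmic Challenges.** The objective has mixed signs, so an error that is small relative to the value on offer can still exceed $\mathrm{OPT}$. Moreover, current bids influence which cloudlets run, so the incentive argument must cover activation as well as placement.

## 3 Algorithm for One-Round Auction

### 3.1 LP-Based Algorithm Design

Fix rational parameters

$$\theta,\delta\in(0,1),\qquad 0<\tau<\rho\le(1-e^{-\theta})/\theta .$$

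This section concerns one slot with $n$ workloads, and we drop the index $t$.

Truthfulness requires exact optimization, so we restrict the bundles in the manner of Dobzinski and Nisan [14]. Let $r=\lceil1/\delta\rceil$. A bundle for $k$ is *round* if it has a subset $B_0$ of at most $r$ options with the following property. With $R'=R_k-\lambda(B_0)$, the remaining sizes, rounded up to multiples of $R'/(n(n+1))$, total at most $R'$. Let $\mathcal B_k$ consist of all subsets of round bundles. This family does not depend on the bids.

We use a configuration LP [15] with a variable $\xi_{kB}\ge0$ for each $B\in\mathcal B_k$. Define

$$x_k=\sum_B\xi_{kB},\qquad y_o=\sum_{k,\,B\ni o}\xi_{kB},\qquad E=\sum_{k,B}e_k(B)\,\xi_{kB},$$

$$V=\sum_ov_oy_o,\qquad \hat O=\varsigma\sum_kx_k+p(E-P)^++\nu pE .$$

Sec. 4 supplies concave piecewise-linear functions $\psi_k$ on $[0,1]$ that depend only on earlier slots. The program is

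$$\max\ V-\hat O/\tau+\sum_k\psi_k(x_k)\quad\text{s.t.}\quad x_k\le1\ \ \forall k,\qquad\sum_{o\text{ of }j}y_o\le1\ \ \forall\text{ workloads }j. \tag{3}$$

Deleting an option from a bundle preserves feasibility and raises no cost. Hence (3) has an optimum that uses only options of positive value.

Conflicts are settled by fair contention resolution.

**Lemma 1** (Feige and Vondrák [16]). *Suppose that players request an item independently with probabilities $\pi_k$, not all zero. An explicit polynomial-time randomized rule, depending only on the $\pi_k$ and the set of requesters, selects one requester so that each player, conditioned on requesting, is selected with probability exactly $\chi=(1-\prod_k(1-\pi_k))/\sum_k\pi_k$.*

**Algorithm 1: One-round auction.** The input includes independent uniform thresholds $\omega_k\in[0,1]$.

1. Solve (3), using only options of positive reported value. Let $\Lambda$ be the optimum, and let $\Lambda_{-j}$ be the optimum with the options of $j$ forbidden. Put $V^j=\sum_{o\text{ of }j}v_oy_o$.
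2. Activate cloudlet $k$ if and only if $\omega_k<\theta x_k$.
3. Each active cloudlet independently draws $B$ with probability $\xi_{kB}/x_k$ and offers the options in $B$.
4. Each workload with an offer selects one by Lemma 1. It is served by that option with probability $\rho/\chi$, and is otherwise unserved.
5. A workload $j$ served by option $o$ pays $v_o\big(1-(\Lambda-\Lambda_{-j})/V^j\big)$. Unserved workloads pay nothing.

### 3.2 Performance Analysis

**Theorem 1.** *For fixed $\delta$, Algorithm 1 produces a feasible slot solution in polynomial time.*

*Proof.* Separation for the dual of (3) amounts to maximizing a sum of option weights over $\mathcal B_k$. To do this exactly, replace the weights by their positive parts and enumerate $B_0$. Solve the remaining multiple-choice knapsack by dynamic programming over $n(n+1)$ size units, and then delete the options of nonpositive weight. The ellipsoid method [21] therefore finds basic optimal primal and dual solutions in polynomial time.

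A workload receives offers independently from the cloudlets, with probabilities whose sum $\pi$ is at most $\theta$. Thus $\chi\ge(1-e^{-\pi})/\pi\ge\rho$, and Line 4 is well defined. Each cloudlet serves a subset of a bundle, and each workload is served at most once. □

**Theorem 2.** *Algorithm 1 serves each option $o$ with probability exactly $\theta\rho y_o$. Its expected non-switching welfare is at least $\theta(\rho V-\hat O)$.*

*Proof.* Option $o$ is offered with probability $\theta y_o$, independently of the other cloudlets. Given the offer, it is served with probability $\chi\cdot\rho/\chi$. So the expected value is $\theta\rho V$. The expected maintenance cost is $\theta\varsigma\sum_kx_k$.

It remains to bound the generation cost, which is zero if $P\ge N\hat e$. Otherwise let $L_k\in[0,\hat e]$ be the energy of the bundle drawn by $k$, or zero if $k$ is off. These variables are independent. Their sum $L$ has mean $\theta E$ and bounds the energy actually used.

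Suppose that $E\le P$. By convexity, $\mathbb E[\theta^{-L/\hat e}]\le\exp((\theta^{-1}-1)\mathbb E[L]/\hat e)\le e^{(1-\theta)P/\hat e}$. Markov's inequality gives

$$\Pr[L>P-\hat e]\le\min\{1,\ \theta^{-1}(\theta e^{1-\theta})^{P/\hat e}\}\le\nu,$$

where we used $(1-a)e^a\le1-a^2/2$ for $a=1-\theta$. Therefore

$$\mathbb E(L-P)^+\le\sum_k\mathbb E\big[L_k\mathbf 1\{L-L_k>P-\hat e\}\big]\le\nu\,\mathbb E[L]=\theta\nu E .$$

If $E>P$, apply this bound to $L'=(P/E)L$ and use $(L-P)^+\le(L'-P)^++L-L'$. This gives $\mathbb E(L-P)^+\le\theta\nu P+\theta(E-P)$. In both cases the expected generation cost is at most $\theta p((E-P)^++\nu E)$. □

**Theorem 3.** *Algorithm 1 is individually rational and truthful in expectation.*

*Proof.* We use the fractional VCG argument of Lavi and Swamy [13]. Deleting $j$ from an optimal solution loses at most $V^j$, so $0\le\Lambda-\Lambda_{-j}\le V^j$. The payment thus lies in $[0,v_o]$, which gives individual rationality.

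By Theorem 2, the expected payment is $\theta\rho(V^j-\Lambda+\Lambda_{-j})$. A bidder with true values $v^*$ therefore has expected utility

$$\theta\rho\Big(\Big[\Lambda-V^j+\sum_{o\text{ of }j}v^*_oy_o\Big]-\Lambda_{-j}\Big).$$

The bracket is the objective of (3) at the chosen solution, evaluated with $j$'s true values. The feasible region, the $\psi_k$, and $\Lambda_{-j}$ do not depend on $j$'s report. Honest reporting therefore maximizes the utility. □

The online algorithm uses the following dual information.

**Lemma 2.** *The dual of (3) yields, in polynomial time, numbers $g_1,\dots,g_N$ with these properties.*

*(a) $x_k$ maximizes $g_kx+\psi_k(x)$ over $x\in[0,1]$.*

*(b) $\sum_kx_kg_k^+\le V$.*

*(c) Every slot solution with status $u$, value $V'$, and surcharged cost $\hat O'$ satisfies*
$$(1-\delta)V'-\hat O'/\tau\le V-\hat O/\tau+\sum_kg_k(u_k-x_k).$$

*(d) Some slot solution in which $k$ is the only active cloudlet has non-switching welfare at least $g_k$.*

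*Proof.* Represent $(E-P)^+$ by a variable $w\ge0$ with $E\le P+w$. Let $\varphi\in[0,p/\tau]$ and $\mu_j\ge0$ be optimal multipliers for this constraint and for the workload constraints. Write $\mu(B)$ for the sum of $\mu_j$ over the workloads in $B$, and set

$$g_k=\max_{B\in\mathcal B_k}\big\{v(B)-\mu(B)-\varsigma/\tau-(\varphi+\nu p/\tau)\,e_k(B)\big\}. \tag{4}$$

The optimal solution maximizes the Lagrangian. Hence every bundle in its support attains (4), and (a) holds. Those bundles have $v(B)\ge g_k^+$, which gives (b). Complementary slackness gives

$$V-\hat O/\tau=\sum_j\mu_j+\varphi P+\sum_kg_kx_k. \tag{5}$$

For (c), first delete all options of nonpositive value. A bundle with at most $r$ options is round. From a larger bundle, delete one of its $r+1$ largest options uniformly at random. Let $B_0$ be the other $r$ of these, and let $B_1$ be the rest of the bundle. The deleted size is at least $\lambda(B_1)/n$, so $\lambda(B_1)\le nR'/(n+1)$. Rounding adds at most $R'/(n+1)$, so the result is round. Each option survives with probability at least $1-\delta$.

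Consequently some solution with bundles in $\mathcal B_k$ has status $u$, value $V''\ge(1-\delta)V'$, energy $E''$, and surcharged cost $\hat O''\le\hat O'$. Apply (4) to each of its bundles and use $\varphi E''\le\varphi P+(p/\tau)(E''-P)^+$. We obtain

$$V''-\hat O''/\tau\le\sum_j\mu_j+\varphi P+\sum_kg_ku_k .$$

Together with (5), this proves (c).

For (d), run $k$ alone with a bundle $B$ that attains (4). If $P\ge\hat e$ there is no excess energy, and if $P<\hat e$ then $\nu=1$. Either way $(e_k(B)-P)^+\le\nu e_k(B)$. Since $\tau<1$, the welfare is at least $v(B)-\varsigma-\nu pe_k(B)\ge g_k$. □

## 4 Online Algorithm for Long-Term Problem

### 4.1 Online Algorithm Design

We divide each cloudlet's activation level into layers of geometrically increasing mass. Put

$$q=\frac{\delta}{3N},\qquad\eta=\frac{\rho-\tau}{1+\tau\delta},\qquad Q_i=\min\{1,\ q(1+\eta\delta)^i\},$$

and let $\ell$ be the first index with $Q_\ell=1$. Layer $0$ has mass $d_0=q$ and width $h_0=2$. Layer $i\in\{1,\dots,\ell\}$ has mass $d_i=Q_i-Q_{i-1}\le\eta\delta Q_{i-1}$ and width $h_i=\delta$. The masses sum to one.

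Layer $i$ occupies the band $[b_i,b_{i+1}]$, where $b_0=0$ and $b_{i+1}=b_i+h_i$. Let $Z=b_{\ell+1}=2+\delta\ell$. Since $\ln(1+a)\ge a/(1+a)$ and $1/\eta+\delta=(1+\delta\rho)/(\rho-\tau)$,

$$Z\le3+\frac{1+\delta}{\rho-\tau}\,\ln\frac{3N}{\delta}. \tag{6}$$

Cloudlet $k$ keeps a *credit* $z_k(t)\in[0,Z]$ and a *fill level* $s_{ki}(t)\in[0,1]$ for each layer, all initially zero. A layer should fill when the credit reaches the top of its band and empty when the credit returns to the bottom. We obtain this behavior inside (3) by setting

$$\psi_k(x)=\max_{\substack{s\in[0,1]^{\ell+1}\\ \sum_id_is_i=x}}\ \alpha_k\sum_id_i\Big[(z_k(t-1)-b_i)\,s_i-h_i\big(s_i-s_{ki}(t-1)\big)^+\Big]. \tag{7}$$

**Algorithm 2: Online mechanism.** Draw the thresholds $\omega_k$ once. In each slot $t$:

1. Run Algorithm 1 with (7). Call its LP quantities $x_k(t)$, $V_t$, $\hat O_t$, and $g_k(t)$.
2. Let $(s_{ki}(t))_i$ attain the maximum in (7) at $x=x_k(t)$.
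3. Put $\tilde z_k(t)=z_k(t-1)+g_k(t)/\alpha_k$, and let $z_k(t)$ be its projection onto $[0,Z]$.

The state is a deterministic function of the input, so Theorems 2 and 3 apply in every slot.

For the running time, solve (3) with the $s_{ki}$ as explicit variables. The old fill levels enter only the right-hand side, and the old credits enter only the objective. By Cramer's rule, the common denominator of the state gains polynomially many bits per slot. Algorithm 2 therefore runs in polynomial time for fixed parameters.

Cloudlet $k$ starts in slot $t$ with probability $\theta(x_k(t)-x_k(t-1))^+$. By Theorem 2, the expected welfare of slot $t$, including start-ups, is at least

$$w_t=\theta\Big(\rho V_t-\hat O_t-\sum_k\alpha_k\big(x_k(t)-x_k(t-1)\big)^+\Big). \tag{8}$$

For $\epsilon$-balanced instances we add a fallback. The analysis in [1] presumes that its one-round routine can place every workload. Similarly, we assume a *default placement*: a solution that runs all cloudlets, serves all workloads within tolerance, and is computed in polynomial time from public data. A placement without any quality degradation is an example.

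In *default mode* all cloudlets run. Each workload receives its default option for free, unless it reports a negative value for that option. Let $w_t^{\rm def}$ be the resulting non-switching welfare. Then $\epsilon M_t\le w_t^{\rm def}\le M_t$, so this mode alone is already $1/\epsilon$-competitive.

To combine the two modes, suppose that $\epsilon$ is known and that $\sum_j\max_{o\text{ of }j}v_o^+\le V_{\max}$ in every slot, for a known $V_{\max}$. Put

$$G=V_{\max}+N\varsigma+2pN\hat e+A,\qquad D=\frac{4(A+G)}{\delta\epsilon},\qquad\Delta_t=\sum_{t'\le t}\big(w_{t'}-w_{t'}^{\rm def}\big).$$

**Algorithm 3: Hybrid mechanism.** Draw an independent $\Theta$ uniformly from $[0,D]$, and simulate Algorithm 2 throughout. In slot $t$, implement its decisions if $\Delta_{t-1}>\Theta$, and use default mode otherwise.

### 4.2 Performance Analysis

**Theorem 4.** *On every instance of (1), and for every schedule $S$, Algorithm 2 satisfies*

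$$\mathbb E[W]\ \ge\ \sum_tw_t\ \ge\ \Phi(S):=\theta\Big[\tau(1-\delta)V(S)-\hat O(S)-\tau Z\,C(S)-\delta\,\mathrm{OPT}\Big],$$

*where $Z$ obeys (6).*

The proof uses three facts about a single cloudlet.

**Lemma 3.** *Fix a cloudlet and omit its index.*

*(a) Every $0/1$ sequence $u$ with $u(0)=0$ satisfies*
$$\sum_tg(t)\big(u(t)-x(t)\big)\le\alpha\Big(Z\,\mathrm{up}(u)+\sum_id_ih_i\,\mathrm{up}(s_i)\Big).$$

*(b) $\alpha\sum_{i\ge1}d_i\,\mathrm{up}(s_i)\le\eta\sum_tx(t)g(t)^+$.*

*(c) $\alpha\,\mathrm{up}(s_0)\le\mathrm{OPT}$.*

*Proof.* By Lemma 2(a) and (7), $s_i(t)$ maximizes

$$(\tilde z(t)-b_i)\,s-h_i\big(s-s_i(t-1)\big)^+$$

over $s\in[0,1]$. The slope is $\tilde z(t)-b_i$ below $s_i(t-1)$ and $\tilde z(t)-b_{i+1}$ above it. This gives two rules.

- (R1) If $\tilde z(t)>b_{i+1}$ then $s_i(t)=1$, and if $\tilde z(t)<b_i$ then $s_i(t)=0$. Hence $s_i(t)<1$ implies $z(t)\le b_{i+1}$, and $s_i(t)>0$ implies $z(t)\ge b_i$. The last two implications also hold at $t=0$.
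- (R2) The level $s_i$ rises in slot $t$ only if $z(t)\ge b_{i+1}$, and it falls only if $z(t)\le b_i$.

*(a)* If $\tilde z(t)>Z$ then $x(t)=1\ge u(t)$. If $\tilde z(t)<0$ then $x(t)=0\le u(t)$. So $(\tilde z(t)-z(t))(u(t)-x(t))\le0$ in every slot, and

$$\frac1\alpha\sum_tg(t)\big(u(t)-x(t)\big)\le\sum_t\big(z(t)-z(t-1)\big)\big(u(t)-x(t)\big).$$

On each maximal interval with $u=1$, the increments of $z$ sum to at most $Z$. The terms containing $u$ therefore total at most $Z\,\mathrm{up}(u)$. For each layer, summation by parts gives

$$\sum_t\big(z(t)-z(t-1)\big)s_i(t)=(z(T)-b_i)s_i(T)-\sum_t\big(z(t-1)-b_i\big)\big(s_i(t)-s_i(t-1)\big).$$

By (R1), the first term on the right is nonnegative. Also by (R1), $z(t-1)-b_i\le h_i$ when $s_i$ rises, and $z(t-1)-b_i\ge0$ when it falls. The right side is thus at least $-h_i\,\mathrm{up}(s_i)$. Multiplying by $d_i$ and summing over $i$ proves (a).

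*(b)* Call a maximal run of slots with $z(t)>b_i$ a *stretch* of layer $i$. Call it *full* if $z$ reaches $b_{i+1}$ during it, and let $U_i$ count the full stretches. By (R2), $s_i$ rises only in full stretches and never falls within a stretch. Hence $\mathrm{up}(s_i)\le U_i$.

Let $a_i(t)$ be the length of $[z(t-1),z(t)]\cap[b_i,b_{i+1}]$ if $z(t)>z(t-1)$, and zero otherwise. Each full stretch crosses the band upward, so $\delta U_i\le\sum_ta_i(t)$ for $i\ge1$. If $a_i(t)>0$, then $\tilde z(t)>b_i$, and (R1) shows that all lower layers are filled. In that case $x(t)\ge Q_{i-1}\ge d_i/(\eta\delta)$. Therefore

$$\sum_{i\ge1}d_iU_i\le\eta\sum_tx(t)\sum_ia_i(t)\le\frac{\eta}{\alpha}\sum_tx(t)g(t)^+ .$$

*(c)* Take a full stretch of layer $0$, and let $I$ be its initial part, up to the first slot with $z\ge2$. The credit is zero just before $I$ and positive throughout $I$. So the projection never raises it during $I$, and $\sum_{t\in I}g(t)\ge2\alpha$.

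Consider the schedule that runs only this cloudlet, exactly on these $U_0$ disjoint intervals, using the solutions of Lemma 2(d). Its welfare is at least $U_0(2\alpha-\alpha)$. Hence $\alpha\,\mathrm{up}(s_0)\le\alpha U_0\le\mathrm{OPT}$. □

*Proof of Theorem 4.* The first inequality follows from (8). For the second, write $\bar V=\sum_tV_t$ and $\bar O=\sum_t\hat O_t$, and set

$$C_0=q\sum_k\alpha_k\,\mathrm{up}(s_{k0}),\qquad C_1=\sum_k\alpha_k\sum_{i\ge1}d_i\,\mathrm{up}(s_{ki}).$$

Lemma 3(c) gives $C_0\le qN\,\mathrm{OPT}=\delta\,\mathrm{OPT}/3$. Lemmas 3(b) and 2(b) give $C_1\le\eta\bar V$. Summing Lemma 2(c) over the slots of $S$ and applying Lemma 3(a), we get

$$\tau\bar V-\bar O\ge\tau(1-\delta)V(S)-\hat O(S)-\tau\big(Z\,C(S)+2C_0+\delta C_1\big).$$

Since $\sum_k\alpha_k\,\mathrm{up}(x_k)\le C_0+C_1$, it follows that

$$\begin{aligned}\frac1\theta\sum_tw_t&\ge(\tau\bar V-\bar O)+(\rho-\tau)\bar V-C_0-C_1\\&\ge\tau(1-\delta)V(S)-\hat O(S)-\tau Z\,C(S)-(1+2\tau)C_0+\big[(\rho-\tau)\bar V-(1+\tau\delta)C_1\big].\end{aligned}$$

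The last bracket is nonnegative by the choice of $\eta$, and $(1+2\tau)C_0\le\delta\,\mathrm{OPT}$. □

**Corollary 1.** *Let $\zeta>0$ be a rational constant.*

*(a) If $\zeta\le1$ and $N\ge N_0(\zeta)$, then Algorithm 2 can be tuned to be strictly $512/\zeta^3$-competitive on instances with margin at least $(1+\zeta)\ln N$ at rate $\theta=\zeta/8$.*

*(b) If $\zeta\le1/20$, then for every $N$ it can be tuned to be strictly $\frac{e}{(e-1)(1-8\zeta)}$-competitive on instances with margin at least $\zeta^{-2}\ln(3N/\zeta)$ at rate $\theta=1-\zeta$.*

*Proof.* Apply Theorem 4 to $S^*$ and use $\mathrm{OPT}\le V(S^*)$. For margin at least $m$,

$$\mathbb E[W]\ge\theta\tau\Big(1-\delta-\frac{\delta}{\tau}-\frac{\max\{Z,1/\tau\}}{m}\Big)V(S^*).$$

For (a), take $\tau=\zeta/8$, $\rho=1-\zeta/16$, and $\delta=\zeta^2/128$. Then $(1+\delta)/(\rho-\tau)\le1+\zeta/4$. By (6), $\max\{Z,1/\tau\}\le(1+\zeta/2)\ln N$ for large $N$. The parenthesis is then at least $\zeta/4-\zeta/128-\zeta/16\ge\zeta/8$, and $\theta\tau=\zeta^2/64$.

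For (b), take a permitted $\rho\ge1-1/e$, together with $\tau=\rho-\zeta>1/2$ and $\delta=\zeta$. Then $\max\{Z,1/\tau\}\le2\zeta^{-1}\ln(3N/\zeta)$, so the parenthesis is at least $1-5\zeta$. Also $\theta\tau\ge(1-1/e)(1-3\zeta)$. □

**Theorem 5.** *Suppose that the instance is $\epsilon$-balanced for a known $\epsilon>0$, that a default placement is available, and that $V_{\max}$ is known. Then Algorithm 3 runs in polynomial time for fixed parameters, is individually rational, and is truthful in expectation. For every schedule $S$ it satisfies*

$$\mathbb E[W]\ge\max\big\{(1-\delta)\,\epsilon\,\mathrm{OPT},\ (1-\delta)\Phi(S)-D\big\}-A .$$

*Proof.* The mode of slot $t$ is independent of that slot's bids and of the coins of Algorithm 2. Both modes are efficient, individually rational, and truthful, so the hybrid is too.

Let $f(\Delta)=\Pr[\Theta<\Delta]$ and $F(\Delta)=\int_0^\Delta f$. The function $f$ is $1/D$-Lipschitz, and $F(\Delta)\ge\max\{0,\Delta-D\}$. Put $c_t=w_t-w_t^{\rm def}$, so that $|c_t|\le G$. Then

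$$F(\Delta_t)-F(\Delta_{t-1})\le f(\Delta_{t-1})\,c_t+G|c_t|/D .$$

The first start of the fleet costs $A$. The mode changes after slot $t$ with probability at most $|c_t|/D$, and a change costs at most $A$ in extra start-ups. Hence

$$\mathbb E[W]\ge\sum_tw_t^{\rm def}+F(\Delta_T)-A-\frac{A+G}{D}\sum_t|c_t| .$$

Theorem 2 gives $w_t\le M_t$, so $c_t^+\le M_t$. Theorem 4 with the empty schedule gives $\sum_tw_t\ge-\mathrm{OPT}\ge-\sum_tM_t$. Therefore

$$\sum_t|c_t|=2\sum_tc_t^++\sum_tw_t^{\rm def}-\sum_tw_t\le4\sum_tM_t\le\frac4\epsilon\sum_tw_t^{\rm def}.$$

By the choice of $D$, we obtain $\mathbb E[W]\ge(1-\delta)\sum_tw_t^{\rm def}+F(\Delta_T)-A$. The first bound follows from $F\ge0$ and $\sum_tw_t^{\rm def}\ge\epsilon\,\mathrm{OPT}$. The second follows from $F(\Delta_T)\ge(1-\delta)\Delta_T-D$ and Theorem 4. □

For any $\kappa,\sigma>1$ and small enough $\delta$, the ratio $1/((1-\delta)\epsilon)$ is smaller than that of [1]. The additive term $A$ in this bound is the one-time cost of starting the fleet.

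## 5 Lower Bounds

Let $H_n=\sum_{i\le n}1/i>\ln n$. The online lower bounds hold regardless of running time and incentives.

They use a random *phase* of size $n\le N$. Draw a uniformly random $n$-subset $Y_n$ of the cloudlets, and obtain $Y_{i-1}$ from $Y_i$ by deleting a uniformly random member. The stages occur in the order $i=n,\dots,1$. Stage $i$ reveals $Y_i$ and has *weight* $1/i$. The members of $Y_i$ are *alive* in that stage.

**Lemma 4.** *Suppose that an online algorithm names a cloudlet during a phase. Conditioned on the past, the expected weight of the current and later stages of that phase in which it is alive is at most $1$. For a cloudlet named before the phase, the expected weight is $n/N$.*

*Proof.* A member of $Y_i$ lies in $Y_{i'}$ with probability $i'/i$ for $i'\le i$, and $\sum_{i'\le i}(i'/i)(1/i')=1$. A cloudlet named in advance lies in $Y_n$ with probability $n/N$. □

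We repeat independent phases and average over the input. Additive constants become negligible as the number of phases grows.

**Theorem 6.** *Let $N\ge2$ and $m>1$, and consider instances with margin at least $m$. The following hold even for $p=0$.*

*(a) No randomized online algorithm has a finite ratio if $m\le H_N$. If $m>H_N$, its ratio is at least $(m-1)/(m-H_N)$.*

*(b) No deterministic online algorithm has a finite ratio if $m<N$.*

*Proof.* Take unit capacities, $\alpha_k=1$, $p=0$, and a small $\varsigma>0$. Precede each phase by a gap of $\lceil1/\varsigma\rceil$ empty slots. A cloudlet that is active at some time in the phase either ran through the whole gap or was started after the gap began. It therefore costs at least $1$, apart from its maintenance within the phase.

*(a)* Use $n=N$ and $c=m(1+N\varsigma)/H_N$. Stage $i$ is one slot with one unit workload, worth $c/i$ on $Y_i$ and zero elsewhere. For $\varsigma\le c/N$, it is optimal to run only the member of $Y_1$ during the phase. This earns $cH_N$ at cost $1+N\varsigma$. So the margin is $m$, and the optimal welfare per phase is $(m-1)(1+N\varsigma)$.

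By Lemma 4, each cloudlet used by the algorithm earns at most $c$ in expectation from its first active slot in the phase. The expected cost is thus at least $1/c$ times the expected value, and the value is at most $cH_N$. The expected welfare per phase is therefore at most

$$(c-1)^+H_N=\big(m(1+N\varsigma)-H_N\big)^+ .$$

Let $\varsigma\to0$.

*(b)* A phase now has $N$ slots, each with one workload worth $1$ on the alive cloudlets. Initially all cloudlets are alive. After each slot, delete those that the algorithm had active, sparing one if none would otherwise remain.

If the algorithm uses all $N$ cloudlets, it pays at least $N$. Otherwise each cloudlet it uses earns at most $1$. In both cases its welfare is at most zero. The optimum runs a survivor and has margin $N/(1+N\varsigma)$, which is at least $m$ for small $\varsigma$. □

**Theorem 7.** *Let $\epsilon\in(0,1)$, and consider $\epsilon$-balanced instances with a default placement and bounded slot values.*

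*(a) If $n=\lfloor\epsilon N\rfloor\ge2$, every randomized online algorithm for (1) has ratio at least $\frac{H_n-1}{H_n+1}\cdot\frac1\epsilon$.*

*(b) If $N\ge2$ and both the algorithm and the optimum must serve all workloads, every randomized online algorithm has ratio at least $(1-1/H_N)/\epsilon$.*

*Proof.* Call a workload *local* to $k$ if it has size $1$ and tolerates only cloudlet $k$.

*(a)* Take $\alpha_k=\beta_k=\gamma_k=p=1$, $\varsigma=0$, $R_k=2N$, and $P_t=2N+1$. Use phases of size $n$, with one slot per stage. Each slot has a local workload of value zero for every cloudlet, and one main workload. In compressed form, the main workload has size $1$ and value $\epsilon/i$ everywhere. In full form, it has size $2N$ and value $1/i$ on $Y_i$, and zero elsewhere.

Serving all workloads forces all cloudlets on and the main workload into compressed form. This uses energy exactly $P_t$ and yields $\epsilon/i$, while $M_t=1/i$. So the instance is $\epsilon$-balanced. Running the member of $Y_1$ alone yields at least $H_n-1$ per phase.

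Call a slot *solo* if exactly one cloudlet is active and that cloudlet is alive. Serving the full form while a second cloudlet is active costs at least $1$ in generation. Hence a slot that is not solo yields at most $\epsilon/i$.

Call the cloudlet of the latest solo slot the *incumbent*. Each new incumbent was started after the previous solo slot, if there was one, at cost $1$. By Lemma 4, it earns at most $1$ in expectation from the solo slots in the rest of that phase. An incumbent inherited from an earlier phase earns at most $n/N\le\epsilon$ in expectation. The expected welfare is therefore at most $\epsilon(H_n+1)$ times the number of phases.

*(b)* Take unit capacities, $\alpha_k=1$, $p=0$, and $\varsigma=1/J$, where $J$ is a large multiple of $N!$. Use phases of size $N$ in which stage $i$ lasts $J/i$ slots. Each such slot has a local workload for every cloudlet outside $Y_i$, and $i-1$ unit workloads that can run anywhere. The phase closes with one extra slot that has a local workload for every cloudlet. In every slot the workloads have placement-independent values totaling $(N+\epsilon')\varsigma$, where $\epsilon'=\epsilon/(1-\epsilon)$.

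At most one cloudlet can be off at a time, and it must be alive. A slot yields $\epsilon'\varsigma$ with all cloudlets on and $(1+\epsilon')\varsigma$ with one off. So the instance is $\epsilon$-balanced.

By Lemma 4, each off period saves at most $1$ in expectation. It ends, by the closing slot, with a start-up of cost $1$. The algorithm thus earns at most $\epsilon'(H_N+\varsigma)$ per phase in expectation. By resting the member of $Y_1$, the optimum earns $H_N-1$ more per phase, apart from the initial start-ups. As $\varsigma\to0$, the quotient tends to

$$1+(1-1/H_N)(1/\epsilon-1)>(1-1/H_N)/\epsilon .\qquad\square$$

In the setting of (b), always using the default placement is $1/\epsilon$-competitive. So $1/\epsilon$ is asymptotically optimal under either service requirement.

**Theorem 8.** *Fix $\theta\in(0,1)$ and $\zeta>0$. Unless NP = RP, no randomized polynomial-time algorithm achieves $\mathbb E[W]\ge(1-1/e+\zeta)\,\mathrm{OPT}$ on all single-slot instances with margin at least $N$.*

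*Proof.* Feige [22] proves that the following cases are NP-hard to distinguish, given $N$ sets on $n$ points and a budget $K$: some $K$ sets cover every point, or no $K$ sets cover more than $(1-1/e+\zeta/2)n$ points. His instances have $K=N^{\Omega(1)}$.

Create a cloudlet of capacity $n$ for each set. Create a unit workload for each point, worth $1$ on the sets that contain it and zero elsewhere. Take $\gamma_k=1$, $\beta_k=\varsigma=0$, $\alpha_k=2^{-N}$, $P_1=K$, and $p=n$. Running more than $K$ cloudlets gives no positive welfare.

In the first case, the optimum has value $n$, and its surcharged cost including start-ups is at most $K2^{-N}+\nu_1nK$. Since $\nu_1\le e^{-\Omega(K)}$, the margin exceeds $N$ for large $N$. Welfare never exceeds $n$, so the algorithm would earn more than $(1-1/e+\zeta/2)n$ with probability $\Omega(\zeta)$. In the second case this is impossible. □

## 6 Related Work

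Incentive mechanisms for emergency demand response have been designed for colocation data centers [3], [4] and for clouds [5], and Song *et al.* [6] study scheduling in cloudlet clusters. The model with cloudlet start-up costs, and the guarantee that we improve, are due to Chen *et al.* [1], [2]. Lechowicz *et al.* [23] obtain optimal ratios for maximization with switching costs in a pause-and-resume problem with bounded prices.

The closest general result is by Buchbinder, Naor, and Wajc [10]. Given a target for a monotone submodular function at each step, under cardinality or partition constraints, they attain a $1-1/e-\zeta$ fraction of it with $O(\zeta^{-1}\log(N/\zeta))$ times the optimal number of changes. They also show that a logarithmic factor is necessary. Entropic regularization gives logarithmic movement bounds for cost minimization [7]–[9], and our layers are a piecewise-linear form of that technique with hysteresis added. Commitment probabilities that grow exponentially with observed benefit appear in the work of Awerbuch *et al.* [11].

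Theorem 4 differs from these results in three respects. First, it needs no targets and decides for itself which value is worth the cost. Second, its error term is a fraction of the net optimum, which yields a strict ratio for welfare and the sharp constant in the threshold. Third, it handles capacitated assignment, unequal start-up costs, and strategic bids.

Several ingredients come from offline optimization. Feige *et al.* [12] parameterize approximation guarantees by the cost-to-revenue ratio of the optimum. The factor $1-1/e$ for configuration LPs of assignment problems is due to Fleischer *et al.* [15], and Fadaei and Bichler [17] study truthfulness at this factor. Our one-round auction combines the tools of [13], [14], and [16]. Algorithm 3 applies the known method of combining two algorithms under switching costs [18], [19], recently extended by Zhang *et al.* [20].

## 7 Conclusion

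For welfare maximization in edge demand response, the best ratio in terms of $\epsilon$ alone is asymptotically $1/\epsilon$, given a default placement. With no assumption on $\epsilon$, a constant ratio becomes possible at margin $(1+o(1))\ln N$, and a truthful polynomial-time mechanism approaches $e/(e-1)$ at larger margins. These constant ratios rely on the freedom to leave workloads unserved. It remains open whether the surcharge (2) can be removed, and whether the guarantee extends to tenants who strategize across slots.
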